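# The Price of Freezing the Projection in Random Projected Softmax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projected softmax places a frozen Gaussian $d\times m$ matrix between a feature extractor and a small classifier. Its guarantees treat the features as fixed, although they are trained through that matrix. We ask whether the slimmed model learns the same features as the original once $m$ is so large that rank is no obstacle. For a trainable ReLU layer, the answer is no, and we determine the size of the discrepancy. Any network with $N\le m/4$ neurons can be reproduced exactly at $O(\min\{\sqrt{d/m},\sqrt{N/\log N}\})$ times its weight decay cost, and this order is optimal. Compared with a learned bottleneck of the same size, the worst-case factor for wide extractors is $\Theta(\sqrt{m/\log m})$. Tuning the weight decay cannot remove the discrepancy. On a task with a strong cue and a weak cue, every optimal original model puts all of its feature weight on the strong cue, while every optimal slimmed model that fits the data puts almost all of it on the weak cue. Recovering the full classifier afterwards does not undo this choice.

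**Keywords:** random projection, extreme classification, feature learning, weight decay

## 1 Introduction

A softmax layer on $d$ features and $C$ classes has $dC$ parameters, which dominate the model when $C$ is large. Yuan et al. [20] reduce this cost in two stages. They first train the network with a frozen Gaussian projection to $m$ dimensions in front of the classifier. They then fix the features and recover a full classifier from the dual variables. The second stage only changes the classifier, so the method relies on the first stage finding features as good as those of the original model. Yuan et al. support this by experiments. We study the question mathematically, and begin with the two closest lines of work.

### 1.1 Projections of Fixed Features

Random projection preserves the margin of a fixed dataset [14]. It also allows the optimal linear classifier to be recovered when $m$ is large compared with the rank or the effective dimension of the data [21,9,20]. For an oblivious projection, these results require features that are independent of it. A narrow layer in front of the softmax can also be learned [12], and its known drawback is that it limits the rank of the logits [19]. Both views suggest that nothing changes once $m$ is large enough.

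### 1.2 Features Selected by Weight Decay

In a two-layer ReLU network, weight decay penalizes a variation norm. Shenouda et al. [13] develop this theory for multiple outputs, with all output weights trained. Wei et al. [17] relate weight decay to the normalized margin and separate trained networks from kernel methods. Xue et al. [18] show that a trained projection head changes how features are weighted, and Hoffer et al. [6] find that freezing the entire classifier often costs little accuracy. LaBonte and Muthukumar [8] prove that SGD favors a linear shortcut over an XOR signal. To our knowledge, the effect of a frozen random matrix between a trained ReLU layer and a trained classifier has not been quantified.

### 1.3 Challenges

1. **Dependence on the projection.** Both layers adapt to the random matrix. Johnson–Lindenstrauss bounds for fixed vectors therefore do not apply, and a lower bound must cover all networks at once.
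2. **Dependence on the scale.** A uniform change of cost is harmless, since the weight decay can be retuned. We need to show that different features are priced differently, and then to control the minimizers of a non-convex objective.

### 1.4 Our Contributions

1. We find the worst-case price of the frozen projection up to absolute constants (Theorems 1 and 2).
2. We show that the projection can reverse the choice of features, for every weight decay at which the slimmed model fits the data (Theorem 3).
3. We show that the reversal survives the recovery stage (Corollary 1), and that a frozen pooling matrix of the same size avoids it when $m\ge 2C$ (Proposition 1).

## 2 Main Results

We formulate the two models, bound the price of the projection, and then identify the features that each model learns. All proofs are in the supplement.

### 2.1 Training through a Projected Softmax Layer

The feature extractor is $f(\mathbf x)=\sigma(V\mathbf x)$, where $\sigma(t)=t_+$ and $V$ has $d$ rows, called neurons. An *original* network has logits $F(\mathbf x)=W^\top f(\mathbf x)$ with $W\in\mathbb R^{d\times C}$. A *slimmed* network has $W=S\widehat W$ with $\widehat W\in\mathbb R^{m\times C}$. Here $S=R/\sqrt d$, the matrix $R\in\mathbb R^{d\times m}$ has independent $N(0,1)$ entries, and $2\le m\le d$.

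Let $\mathcal L(V,W)$ be the average cross-entropy loss. The two training problems are

$$\min_{V,W}\ \mathcal L(V,W)+\frac\lambda2\big(\|V\|_F^2+\|W\|_F^2\big),\tag{1}$$

$$\min_{V,\widehat W}\ \mathcal L(V,S\widehat W)+\frac\lambda2\big(\|V\|_F^2+\|\widehat W\|_F^2\big).\tag{2}$$

Our scaling makes $S$ nearly an isometry when $m\ll d$. The scaling $R/\sqrt m$ of [20], with weight decay $\lambda_0$, becomes (2) with $\lambda=\lambda_0\sqrt{m/d}$ after both layers are multiplied by $(d/m)^{1/4}$.

The *cost* of a network is $\|V\|_F\|W\|_F$ in the original model and $\|V\|_F\|\widehat W\|_F$ in the slimmed model. Once the two layers are balanced, the penalty is $\lambda$ times the cost. The *margin* is the minimum of $F_y(\mathbf x)-F_c(\mathbf x)$ over samples $(\mathbf x,y)$ and classes $c\ne y$. The *normalized margin* is the margin divided by the cost.

Throughout, $K$ is an absolute constant that may change from line to line, and $\lesssim$ and $\asymp$ hide such constants. For $N\ge2$, we define

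$$\rho(N)=\sqrt{\frac md}+\sqrt{\frac{\log N}{N}}.$$

### 2.2 Simulating the Original Model

Our first theorem bounds the price for every network and every number of classes.

**Theorem 1.**

*(a) Let $2\le N\le m/4$. With probability at least $1-K/m$, for every original network with $N$ neurons there is a slimmed network with the same logits on all inputs, whose cost is larger by a factor of at most $K/\rho(N)$.*

*(b) Fix an original network with any number $N$ of neurons and $\operatorname{rank}W\le m$. If $d\ge KN(m+\log N)$, then with probability at least $0.9$ there is a slimmed network with the same logits on all inputs, whose cost is larger by a factor of at most $K\sqrt{m/\log m}$.*

**Remarks:** Part (b) compares the frozen projection with a learned bottleneck of the same size. The input $\mathbf x$ may be the output of earlier layers, which are left unchanged. The construction assigns each original neuron to a group of slimmed neurons whose rows of $R$ point in a suitable direction.

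### 2.3 A Task with Two Cues

Let $C\ge4$ and $0\le\eta<1$. The finite dataset $\mathcal D_\eta$ is generated as follows. The label $y$ is uniform on $\{1,\dots,C\}$, and

$$\mathbf x=(\mathbf z,\ s\eta\,\mathbf e_y)\in\mathbb R^{2C},$$

where $z_y=0$, and $s$ and the other entries of $\mathbf z$ are independent uniform signs. Each block determines the label. In the *strong cue* $\mathbf z$, the label is the only silent coordinate. In the *weak cue*, present when $\eta>0$, it is the only active coordinate. We split $V=[V_1\ V_2]$ accordingly.

For a set $G$ of $n\ge2$ classes, the *mean margin* is

$$a_G=\frac1{n(n-1)}\sum_{c,c'\in G}E\big[F_c(\mathbf x)-F_{c'}(\mathbf x)\mid y=c\big].$$

It is at least the margin. We write $a$ when $G$ contains all classes. The first lemma treats the original model.

**Lemma 1.** *Let $\gamma=1/(2\sqrt{C(C-1)})$. On $\mathcal D_\eta$, every original network satisfies*

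$$a\le\gamma\,\|W\|_F\big(\|V_1\|_F^2+\eta^2\|V_2\|_F^2\big)^{1/2}.$$

*A network with $2C$ neurons and $V_2=0$ has normalized margin $\gamma$.*

That network devotes two neurons to each class. A slimmed network cannot do this cheaply, because each column of $S\widehat W$ is spread over many neurons. The next two lemmas show that this hurts the strong cue far more than the weak one.

**Lemma 2.** *Fix an integer $2\le k\le C/2$. With probability at least $1-3e^{-m/2}$, we have $\|S\|_2\le3$, and every slimmed network has a set $G$ of $n=C-k$ classes with*

$$a_G\le\frac{\|\widehat W\|_F}{2(n-1)}\left[5\rho(k)\|V_1\|_F+\eta\Big(\frac1{\sqrt2}+2\sqrt{\frac md}\Big)\|V_2\|_F\right].$$

**Lemma 3.** *Let $\epsilon_0=\sqrt{\log(Cm)/m}$ be at most a small absolute constant. With probability at least $1-K/m$, some slimmed network with $V_1=0$ has normalized margin at least $(1-K\epsilon_0)\,\eta/(2\sqrt2\,C)$ on $\mathcal D_\eta$.*

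These lemmas determine the best margins of both models.

**Theorem 2.** *Let $8C\le m\le d$. The best normalized margin of the original model on $\mathcal D_\eta$ is $\gamma$. With probability at least $1-K/m$, that of the slimmed model is*

$$\widehat\gamma\asymp\big(\eta+\rho(C)\big)\gamma.$$

**Remarks:** Taking $\eta=0$ shows that Theorem 1(a) has the optimal order, even if only the margin has to be reproduced. Taking also $C=\lfloor m/8\rfloor$ and $d\ge Km^2$ shows the same for Theorem 1(b).

The tasks $\mathcal D_0$ and $\mathcal D_{1/2}$ have equal original margins, but their slimmed margins differ by a factor of order $1/\rho(C)$. Hence no rescaling of $R$ aligns the two models. For $C=\lfloor m/8\rfloor$, this factor is largest at $m\asymp\sqrt{d\log d}$, where it has order $(d/\log d)^{1/4}$.

### 2.4 Reversal of the Learned Features

The leading constants for the weak cue agree in Lemmas 2 and 3. This lets us locate the weights of the minimizers. For $\eta>0$, put

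$$\epsilon=\sqrt{\frac{\log(Cm)}m}+\frac{\rho(C)}\eta.$$

**Theorem 3.** *Train on $\mathcal D_\eta$ with $0<\eta<1$ and $d\ge2C$.*

*(a) For every $\lambda>0$, every global minimizer of (1) has $V_2=0$.*

*(b) Suppose that $\epsilon$ is at most a small absolute constant. With probability at least $1-K/m$, simultaneously for all $\lambda>0$, every global minimizer of (2) with loss $\mathcal L\le\frac12\log C$ satisfies*

$$\|V_1\|_F^2\le K\epsilon\,\|V\|_F^2.$$

**Remarks:** Fix any $\eta\in(0,1)$, however small, and take $m=8C$ and $d=C^2$. The projection imposes no rank constraint. Yet the share of squared weight on the strong cue is $1$ in the original model and $O(\sqrt{\log C/C})$ in the slimmed model.

The theorem also covers $\log C\ll m\ll C$. It extends to arbitrarily many labels if each class is split into $q$ equally likely synonyms. By strict convexity in the classifier, synonyms receive equal columns. The split thus only adds $\log q$ to the loss and, after rebalancing, replaces $\lambda$ by $\lambda\sqrt q$.

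### 2.5 Effect on the Recovery Problem

The second stage of [20] fixes $V$ and approximates

$$W^*=\arg\min_W\ \mathcal L(V,W)+\frac{\lambda'}2\|W\|_F^2.$$

Using one weight decay for both stages, as in [20], corresponds to $\lambda'=(d/m)\lambda$ in our scaling. We allow any $\lambda'\ge\lambda$. We train both stages on $\mathcal D_\eta$ and evaluate on $\mathcal D_0$, where the weak cue is absent.

**Corollary 1.** *In the setting of Theorem 3(b), let $C^{-3}\le\lambda\le\eta/(16C)$. Every global minimizer of (1) has loss at most $\log(8/7)$ on $\mathcal D_0$. With probability at least $1-K/m$, every global minimizer of (2) has training loss at most $\frac12\log C$. Moreover, on its features, every classifier $\widetilde W$ with $\|\widetilde W-W^*\|_F\le\|W^*\|_F$ has loss on $\mathcal D_0$ at least*

$$\big(1-K\sqrt\epsilon/\eta\big)\log C.$$

**Remarks:** The uniform prediction has loss $\log C$. For fixed $\eta$ and $\epsilon\to0$, even exact recovery of $W^*$ therefore removes only a vanishing fraction of this loss.

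### 2.6 A Pooling Variant

The reversal depends on which matrix is frozen. Suppose that $m$ divides $d$, and split the neurons into $m$ equal blocks. Let column $t$ of $S_0$ equal $\sqrt{m/d}$ on block $t$ and zero elsewhere.

**Proposition 1.** *With $S_0$ in place of $S$, every original network with at most $m$ neurons can be reproduced at the same cost. If $m\ge2C$, every global minimizer of (2) on $\mathcal D_\eta$ has $V_2=0$.*

## 3 Conclusion

A frozen Gaussian projection changes the relative prices of ReLU features, even when it imposes no rank constraint. We determined the worst-case price up to constants and showed that it can reverse which features are learned. The lower bounds concern one trainable ReLU layer and a constructed task, and the reversal concerns global minimizers. They do not contradict the experiments of [20], but they rule out a general guarantee that the two models learn equivalent features. Whether the reversal occurs along SGD trajectories or with deep trainable extractors remains open.

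# Supplement

We write $\mathbf r_j$ for row $j$ of $R$ and $\mathbf g$ for a standard Gaussian vector. Besides the Chernoff and Bernstein inequalities, we use the following facts.

- **(F1)** A 1-Lipschitz function of $\mathbf g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [2].
- **(F2)** Let $p\ge q$. With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ [2]. A $p\times q$ matrix with independent centered 1-sub-Gaussian entries has norm at most $K\sqrt p$ with probability at least $1-2e^{-p}$ [16].
- **(F3)** (Sudakov–Fernique [1].) If two bounded Gaussian processes have equal means and the first has smaller mean squared increments, then it has a smaller expected supremum.
- **(F4)** (Sudakov [16].) If $\boldsymbol\xi_0,\dots,\boldsymbol\xi_i$ have pairwise distances at least $\delta$, then $\delta\sqrt{\log(i+1)}\lesssim E\max_t\langle\boldsymbol\xi_t,\mathbf g\rangle$.
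- **(F5)** Let $\varphi(\xi,\mathbf g)$ be convex in a finite-dimensional variable $\xi$ and integrable for each $\xi$. Every subgradient of $E\varphi(\cdot,\mathbf g)$ is the expectation of a measurable selection of subgradients of $\varphi(\cdot,\mathbf g)$ at the same point [11].

## A Proof of Theorem 1

### A.1 Part (a)

Suppose that $A\in\mathbb R^{d\times N}$ has nonnegative unit columns with disjoint supports. Then $\sigma(AV\mathbf x)=A\sigma(V\mathbf x)$ and $\|AV\|_F=\|V\|_F$. If $M=S^\top A$ has full column rank, the slimmed network

$$\big(AV,\ M(M^\top M)^{-1}W\big)\tag{3}$$

has the same logits as $(V,W)$. Its cost is larger by a factor of at most $1/s_{\min}(M)$. It therefore suffices to find $A$, depending only on $R$, with $s_{\min}(R^\top A)\gtrsim\sqrt d\,\rho(N)$. Let $K_0$ be a large absolute constant.

*Case 1: $d\log N/N\le K_0m$.* Take $A=(\mathbf e_1,\dots,\mathbf e_N)$. By (F2) and $N\le m/4$, we have $s_{\min}(R^\top A)\ge\sqrt m/4\gtrsim\sqrt d\,\rho(N)$ with probability at least $1-2e^{-m/32}$.

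*Case 2: $d\log N/N>K_0m$.* Choose $\tau$ with $\Pr(|R_{11}|>\tau)=1/N$, so that $\tau\gtrsim\sqrt{\log N}$. For $t\le N$, define the disjoint sets

$$I_t=\{j:\ R_{jt}>\tau,\ \ |R_{ji}|\le\tau\text{ for all }i\le N,\ i\ne t\}.$$

A row lies in $I_t$ with probability $\frac1{2N}(1-\frac1N)^{N-1}\ge\frac1{6N}$. By Chernoff's inequality, all $|I_t|\ge d/(12N)$ except with probability $Ne^{-d/(48N)}$. This is at most $K/m$, since $d/N\ge m/\log m$. Let column $t$ of $A$ be the normalized indicator of $I_t$.

Condition on the sets $I_t$ and on the entries $R_{jt}$ with $j\in I_t$. The other entries of these rows are independent. Each is a standard Gaussian, possibly conditioned on $[-\tau,\tau]$, and so is centered and 1-sub-Gaussian. The off-diagonal entries of $R^\top A$ are therefore independent, centered and 1-sub-Gaussian. Its diagonal entries are at least $\tau\sqrt{|I_t|}$. By (F2), with probability at least $1-2e^{-m}$,

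$$s_{\min}(R^\top A)\ge\tau\sqrt{\frac d{12N}}-K\sqrt m\gtrsim\sqrt{\frac{d\log N}N}\gtrsim\sqrt d\,\rho(N),$$

provided that $K_0$ is large enough. ∎

### A.2 Part (b)

We need a form of the classical bound $O(\sqrt{m/\log m})$ on the Gaussian cotype 2 constant of an $m$-dimensional normed space; see [3,15] for background. We include a proof.

**Lemma 4.** *Let $\mathbf b_t,\boldsymbol\xi_t\in\mathbb R^m$ for $t\le N$, with $\sum_t\mathbf b_t\mathbf b_t^\top\preceq I$. Put $\psi(\mathbf g)=\max_t\langle\boldsymbol\xi_t,\mathbf g\rangle_+$ and $\omega^2=E\psi(\mathbf g)^2$. Then*

$$\Big(\sum_t\langle\mathbf b_t,\boldsymbol\xi_t\rangle^2\Big)^{1/2}\lesssim\omega\sqrt{\frac m{\log m}}.$$

*Proof.* Start from $H_0=\{0\}$. At step $i$, select a vector $\boldsymbol\xi_t$ farthest from $H_{i-1}$, call its distance $\delta_i$, and add it to the span to form $H_i$. The $\delta_i$ are nonincreasing, and $H_m$ contains all $\boldsymbol\xi_t$. The origin and the first $i$ selected vectors are $\delta_i$-separated. Thus (F4) gives $\delta_i\lesssim\omega/\sqrt{\log(i+1)}$.

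For $0\le l\le\lfloor\log_2m\rfloor$, let $P_l$ project onto the orthogonal complement of $H_{2^l-1}$ in $H_{2^{l+1}-1}$. Then $\boldsymbol\xi_t=\sum_lP_l\boldsymbol\xi_t$ and $\|P_l\boldsymbol\xi_t\|\le\delta_{2^l}$. Also, $\sum_t\|P_l\mathbf b_t\|^2\le\operatorname{rank}P_l\le2^l$. By the triangle inequality, the left side of the claim is at most

$$\sum_l2^{l/2}\delta_{2^l}\lesssim\omega\sum_l\frac{2^{l/2}}{\sqrt{l+1}}\lesssim\omega\sqrt{\frac m{\log m}}.\qquad∎$$

We may assume that all rows $\mathbf v_t$ of $V$ are nonzero. By the singular value decomposition, $W=B\widehat W$ with $B\in\mathbb R^{N\times m}$, $\|B\|_2\le1$ and $\|\widehat W\|_F=\|W\|_F$. Let $\mathbf b_t$ be the rows of $B$, and set $\mathbf p_t=\|\mathbf v_t\|\mathbf b_t$. We will find indices $t(j)$ and coefficients $\theta_j\ge0$ such that

$$\sum_{j:\,t(j)=t}\theta_j\mathbf r_j=\mathbf p_t\ \text{ for all }t,\qquad d\sum_j\theta_j^2\lesssim\frac m{\log m}\|V\|_F^2.\tag{4}$$

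This suffices. Let $V'$ have rows $\sqrt d\,\theta_j\mathbf v_{t(j)}/\|\mathbf v_{t(j)}\|$. Then $S^\top\sigma(V'\mathbf x)=B^\top\sigma(V\mathbf x)$, so $(V',\widehat W)$ has the required logits and cost.

*Step 1: infinite width.* Maximize $\sum_t\langle\mathbf p_t,\boldsymbol\xi_t\rangle-\frac12E\psi(\mathbf g)^2$ over $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$. The objective is concave, and the maximum exists because $E\psi^2\ge\frac12\max_t\|\boldsymbol\xi_t\|^2$.

The subgradients of $\frac12\psi(\mathbf g)^2$ have the form $(\pi_t\psi(\mathbf g)\mathbf g)_{t\le N}$, where $\pi$ is a distribution on the indices maximizing $\langle\boldsymbol\xi_t,\mathbf g\rangle$. By optimality and (F5), there is a random maximizing index $T$ with

$$\mathbf p_t=E\big[\psi(\mathbf g)\,\mathbf g\,\mathbb I_{T=t}\big]\quad\text{for all }t.$$

Taking inner products with $\boldsymbol\xi_t$ and summing gives

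$$\omega^2=\sum_t\langle\mathbf p_t,\boldsymbol\xi_t\rangle\le\|V\|_F\Big(\sum_t\langle\mathbf b_t,\boldsymbol\xi_t\rangle^2\Big)^{1/2}.$$

Lemma 4 now yields $\omega^2\lesssim(m/\log m)\|V\|_F^2$.

*Step 2: sampling.* For $j\le d'=\lfloor d/2\rfloor$, put $\theta_j=\psi(\mathbf r_j)/d'$. Draw $t(j)$ independently from the law of $T$ given $\mathbf g=\mathbf r_j$. The errors $\Delta_t=\mathbf p_t-\sum_{j\le d',\,t(j)=t}\theta_j\mathbf r_j$ have mean zero, and

$$E\sum_{j\le d'}\theta_j^2=\frac{\omega^2}{d'},\qquad E\sum_t\|\Delta_t\|^2\le\frac{E[\psi(\mathbf g)^2\|\mathbf g\|^2]}{d'}=\frac{(m+2)\,\omega^2}{d'}.$$

The last equality uses the homogeneity of $\psi$ and $E\|\mathbf g\|^4/E\|\mathbf g\|^2=m+2$. By Markov's inequality, both sums are at most $40$ times these bounds with probability at least $0.95$.

*Step 3: exact correction.* Form $N$ disjoint blocks of $n=\lfloor d/(2N)\rfloor$ unused rows, with matrices $R_1,\dots,R_N$. Set $\theta_j=0$ on any rows left over.

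For a fixed unit vector $\mathbf u$, Bernstein's inequality gives $\|(R_t\mathbf u)_+\|\ge\sqrt n/2$ except with probability $2e^{-n/K}$. By (F2), $\|R_t\|_2\le3\sqrt n$ except with probability $2e^{-n/2}$. Take a union bound over the blocks and over a $\frac1{12}$-net of the sphere of size at most $25^m$. Since $n$ is at least a large multiple of $m+\log N$, with probability at least $0.95$,

$$\|(R_t\mathbf u)_+\|\ge\sqrt n/4\quad\text{for all }t\text{ and all unit }\mathbf u.$$

The left side is the support function of the convex set $\{R_t^\top\boldsymbol\theta:\boldsymbol\theta\ge0,\ \|\boldsymbol\theta\|\le1\}$. This set therefore contains the ball of radius $\sqrt n/4$. We assign block $t$ to neuron $t$, with nonnegative coefficients that produce $\Delta_t$ and have squared norm at most $16\|\Delta_t\|^2/n$.

The equalities in (4) now hold, and $d\sum_j\theta_j^2\lesssim\omega^2(1+m/n)\lesssim\omega^2$. ∎

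## B Proofs for the Task with Two Cues

Averaging the margin over classes reduces it to a sum over neurons, a device used in [10]. For a neuron with row $(\mathbf v,\mathbf u)$ in $[V_1\ V_2]$, let $h(c)$ be its mean output on class $c$. Its input is symmetric, so

$$h(c)=\frac12E\Big|\sum_{t\ne c}v_t\zeta_t+s\eta u_c\Big|,$$

where $s,\zeta_1,\dots,\zeta_C$ are independent uniform signs. Let $W^G$ consist of the columns of $W$ in $G$, with their average subtracted. With $n=|G|$, the definition of $a_G$ gives

$$a_G=\frac1{n-1}\sum_{j=1}^d\sum_{c\in G}W^G_{jc}\,h_j(c).\tag{5}$$

### B.1 Proof of Lemma 1

Fix a neuron and classes $c\ne c'$, and put $Y=\sum_{t\ne c,c'}v_t\zeta_t$. Jensen's inequality and the triangle inequality give

$$0\le2h(c)-E|Y|\le E|v_{c'}\zeta_{c'}+s\eta u_c|=\max\{|v_{c'}|,\eta|u_c|\}.$$

The same holds with $c$ and $c'$ exchanged. Hence

$$4\big(h(c)-h(c')\big)^2\le v_c^2+v_{c'}^2+\eta^2(u_c^2+u_{c'}^2).$$

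Let $\Pi=I-\mathbf 1\mathbf 1^\top/C$. Summing over pairs,

$$\|\Pi h\|^2=\frac1C\sum_{c<c'}\big(h(c)-h(c')\big)^2\le\frac{C-1}{4C}\big(\|\mathbf v\|^2+\eta^2\|\mathbf u\|^2\big).$$

By (5), $(C-1)a=\sum_j\langle W_{j\cdot},\Pi h_j\rangle$. The Cauchy–Schwarz inequality proves the bound.

For the construction, take the $2C$ neurons $\sigma(\pm z_c)$, with output weights $-\Pi\mathbf e_c$. Since $|\mathbf z|=\mathbf 1-\mathbf e_y$, the logits are $\Pi\mathbf e_y$. The margin is $1$, and the cost is $\sqrt{2C}\sqrt{2(C-1)}=1/\gamma$. ∎

### B.2 Proof of Lemma 2

*Step 1: the strong cue has an $\ell_1$ budget in each neuron.* Put $Z=\sum_tv_t\zeta_t$ and $Z_c=Z-v_c\zeta_c$. Write $2h(c)=E|Z|-\alpha_c+\beta_c$, where

$$\alpha_c=E|Z|-E|Z_c|,\qquad\beta_c=E|Z_c+s\eta u_c|-E|Z_c|.$$

Both are nonnegative by Jensen's inequality, and $\beta_c\le\eta|u_c|$. Convexity of the absolute value gives $\alpha_c\le E[v_c\zeta_c\operatorname{sign}Z]$. Therefore $\sum_c\alpha_c\le E|Z|\le\|\mathbf v\|$.

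The term $E|Z|$ cancels in (5), because the rows of $W^G$ sum to zero. By the Cauchy–Schwarz inequality,

$$2(n-1)a_G\le\|V_1\|_F\Big(\sum_j\max_{c\in G}|W^G_{jc}|^2\Big)^{1/2}+\eta\|V_2\|_F\,\|(W^G)_+\|_F.\tag{6}$$

*Step 2: all vectors in the range of $S$ are spread out.* This is the phenomenon behind Kashin's theorem [7], and we use the Chevet–Gordon comparison argument [5]. Let $\mathcal A$ be the unit ball of $\mathbb R^d$ or its nonnegative part. For $\tau\ge0$, put

$$\Psi(\mathbf w)=\max_{\mathbf b\in\mathcal A}\big(\langle\mathbf b,\mathbf w\rangle-\tau\|\mathbf b\|_1\big).$$

For $\mathbf b,\mathbf b'\in\mathcal A$ and unit vectors $\mathbf p,\mathbf p'\in\mathbb R^m$,

$$\|\mathbf b\mathbf p^\top-\mathbf b'\mathbf p'^\top\|_F^2=\|\mathbf b-\mathbf b'\|^2+\langle\mathbf b,\mathbf b'\rangle\|\mathbf p-\mathbf p'\|^2\le\|\mathbf b-\mathbf b'\|^2+\|\mathbf p-\mathbf p'\|^2.$$

Apply (F3) to $\mathbf b^\top R\mathbf p-\tau\|\mathbf b\|_1$ and $\langle\mathbf b,\mathbf g\rangle+\langle\mathbf p,\mathbf g'\rangle-\tau\|\mathbf b\|_1$, where $\mathbf g'$ is an independent standard Gaussian vector. Together with (F1), this gives

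$$\max_{\|\mathbf p\|=1}\Psi(R\mathbf p)\le E\Psi(\mathbf g)+2\sqrt m$$

with probability at least $1-e^{-m/2}$.

We use the three instances $\Psi(\mathbf w)=\|\mathbf w\|$, $\|\mathbf w_+\|$ and $\|(|\mathbf w|-\tau)_+\|$, the last with $\tau=\sqrt{2\log k}$. Shifting the Gaussian density shows that $E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}=1/k$. Put $\mu=2\sqrt{m/d}$. With probability at least $1-3e^{-m/2}$, we obtain $\|S\|_2\le1+\mu\le3$ and, for all $\mathbf p\in\mathbb R^m$,

$$\|(S\mathbf p)_+\|\le\Big(\frac1{\sqrt2}+\mu\Big)\|\mathbf p\|,\qquad\Big\|\Big(|S\mathbf p|-\frac{\tau\|\mathbf p\|}{\sqrt d}\Big)_+\Big\|\le\Big(\frac1{\sqrt k}+\mu\Big)\|\mathbf p\|.\tag{7}$$

*Step 3: removing the largest columns.* By homogeneity, assume that $\|\widehat W\|_F=1$. Let $G$ omit the $k$ columns of $\widehat W$ of largest norm. The remaining columns have norm at most $1/\sqrt k$. Subtracting their average gives vectors $\mathbf p_c$ with $\|\mathbf p_c\|\le2/\sqrt k$ and $\sum_{c\in G}\|\mathbf p_c\|^2\le1$.

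The columns of $W^G$ are $S\mathbf p_c$. The first bound in (7) gives $\|(W^G)_+\|_F\le1/\sqrt2+\mu$. For each row $j$,

$$\max_{c\in G}|W^G_{jc}|\le\frac{2\tau}{\sqrt{kd}}+\bigg(\sum_{c\in G}\Big(|(S\mathbf p_c)_j|-\frac{\tau\|\mathbf p_c\|}{\sqrt d}\Big)_+^2\bigg)^{1/2}.$$

Taking the Euclidean norm over $j$ and using the second bound in (7),

$$\Big(\sum_j\max_{c\in G}|W^G_{jc}|^2\Big)^{1/2}\le\frac{2\tau+1}{\sqrt k}+\mu\le5\rho(k).$$

Substituting these estimates in (6) completes the proof. ∎

### B.3 Proof of Lemma 3

Only one coordinate of the weak cue is active at a time, so each neuron can serve many classes. The idea of computing absolute values of sparse inputs in superposition appears in [4].

Fix unit vectors $\mathbf q_1,\dots,\mathbf q_C\in\mathbb R^m$ with $|\langle\mathbf q_c,\mathbf q_{c'}\rangle|\le K\epsilon_0$ for $c\ne c'$. Normalized random sign vectors have this property with positive probability. Set

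$$\widehat W=(\mathbf q_1,\dots,\mathbf q_C),\qquad V_1=0,\qquad(V_2)_{jc}=(-1)^j\big((S\mathbf q_c)_j\big)_+.$$

On a sample with label $y$ and sign $s$, logit $c$ equals $\eta Q_{cys}$, where

$$Q_{cys}=\frac1d\sum_{j:\,(-1)^j=s}\langle\mathbf r_j,\mathbf q_c\rangle\,\langle\mathbf r_j,\mathbf q_y\rangle_+.$$

The summands are independent and sub-exponential, with mean $\frac12\langle\mathbf q_c,\mathbf q_y\rangle$. Since $\log(Cm)\le m\le d$, Bernstein's inequality and a union bound give

$$\big|Q_{cys}-\tfrac14\langle\mathbf q_c,\mathbf q_y\rangle\big|\le K\epsilon_0\quad\text{for all }c,y,s$$

with probability at least $1-K/m$. The margin is then at least $\eta(\frac14-K\epsilon_0)$. Finally, $\|\widehat W\|_F^2=C$ and $\|V\|_F^2=\sum_{c,s}Q_{ccs}\le C(\frac12+K\epsilon_0)$. Dividing the margin by the cost proves the claim. ∎

### B.4 Proof of Theorem 2

Lemma 1 gives the original margin. For the slimmed model, we may assume that $m$ exceeds an absolute constant, since the probability bound is otherwise vacuous. As $C\le m$, the quantity $\epsilon_0$ is then small.

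Lemma 2 with $k=\lfloor C/2\rfloor$ gives $\widehat\gamma\lesssim(\eta+\rho(C))/C$. Lemma 3 gives $\widehat\gamma\gtrsim\eta/C$. Theorem 1(a), applied to the network of Lemma 1, gives $\widehat\gamma\gtrsim\rho(2C)\gamma\gtrsim\rho(C)/C$. Since $\gamma\asymp1/C$, the theorem follows. ∎

## C Proofs for the Minimizers

Let $\ell_n(t)=\log(1+(n-1)e^{-t})$ and $\ell=\ell_C$. The function $\ell$ is convex, strictly decreasing and 1-Lipschitz, with $\ell(0)=\log C$ and $-\ell'=1-e^{-\ell}$. A network with margin at least $t$ has loss at most $\ell(t)$.

Conversely, discard the samples and the competing classes outside a set $G$ of size $n$, and apply Jensen's inequality. This gives

$$\mathcal L\ge\frac nC\,\ell_n(a_G)\ge\frac{n(n-1)}{C(C-1)}\,\ell(a_G),\tag{8}$$

where the second step uses the concavity of $t\mapsto\log(1+t)$.

### C.1 Proof of Theorem 3

*(a)* Let $(V,W)$ minimize (1). If one layer is zero, then so is the other. Otherwise, rescale the network of Lemma 1 to have the same two layer norms. Optimality and (8) give

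$$\ell(a)\le\mathcal L(V,W)\le\ell(\gamma\|V\|_F\|W\|_F).$$

Thus $a\ge\gamma\|V\|_F\|W\|_F$. Since $\eta<1$, Lemma 1 forces $V_2=0$.

*(b)* Take $k=\lceil\epsilon C\rceil$ and $n=C-k$. We have $\epsilon C\ge\sqrt{C\log C}\ge2$, so

$$2\le k\le2\epsilon C,\qquad n-1\ge(1-3\epsilon)C,\qquad\rho(k)\le\frac{\rho(C)}{\sqrt\epsilon}\le\eta\sqrt\epsilon.$$

We work on the events of Lemmas 2 and 3, which do not depend on $\lambda$. Let $(V,\widehat W)$ minimize (2), with $\mathcal L\le\frac12\log C$. Both layers are nonzero. Define

$$\phi=\frac{\|V_1\|_F^2}{\|V\|_F^2},\qquad b=\frac{\eta\,\|V\|_F\|\widehat W\|_F}{2\sqrt2\,C}.$$

Since $\sqrt{m/d}\le\epsilon$, Lemma 2 provides a set $G$ with

$$a_G\le(1+K\epsilon)\big(\sqrt{1-\phi}+8\sqrt{\epsilon\phi}\big)\,b\le\Big(1-\frac\phi4+K\epsilon\Big)b.\tag{9}$$

Here we used $\sqrt{1-\phi}\le1-\phi/2$ and $8\sqrt{\epsilon\phi}\le\phi/4+64\epsilon$.

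Now rescale the network of Lemma 3 to have the same layer norms as the minimizer. Its margin is at least $b'=(1-K\epsilon)b$. Optimality and (8) give

$$(1-5\epsilon)\,\ell(a_G)\le\mathcal L\le\min\big\{\ell(b'),\tfrac12\log C\big\}.$$

In particular, $\ell(a_G)\le\frac34\log C$, so $a_G\ge\frac14\log C$. For $t\ge0$,

$$-\frac{\ell'(t)}{\ell(t)}=\frac{1-e^{-\ell(t)}}{\ell(t)}\ge\frac1{1+\ell(t)}\ge\frac1{1+\log C}.$$

If $b'>a_G$, integrating from $a_G$ to $b'$ yields

$$b'-a_G\le(1+\log C)\log\frac{\ell(a_G)}{\ell(b')}\le K\epsilon\log C\le K\epsilon\,a_G.$$

In either case, $a_G\ge(1-K\epsilon)b$. Comparing with (9) gives $\phi\le K\epsilon$. ∎

### C.2 Proof of Corollary 1

By Lemma 1 and (8), the least loss of an original network of cost $t/\gamma$ is $\ell(t)$. A minimizer of (1) therefore has loss $\ell(t)$, where $t\ge0$ minimizes $\ell(t)+\lambda t/\gamma$. Since $\lambda/\gamma\le1/8<-\ell'(0)$, this minimum is interior. It satisfies $1-e^{-\ell(t)}=\lambda/\gamma$, so the loss is at most $\log(8/7)$. As $V_2=0$, the loss on $\mathcal D_0$ is the same.

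For the slimmed model, we work on the event of Theorem 3(b). Let $J$ be the optimal value of (2). The network of Lemma 3 has normalized margin at least $\eta/(4C)$. Hence, for all $t\ge0$,

$$J\le\ell(t)+4\lambda Ct/\eta.$$

Small $\epsilon$ forces $C\ge16$. Taking $t=\log C$ gives $J\le\log2+\frac14\log C\le\frac12\log C$, so Theorem 3(b) applies to every minimizer. Taking $t=4\log C$ gives $\ell(t)\le C^{-3}\le\lambda$, and thus $J/\lambda\le17C\log C/\eta$.

Comparing $W^*$ with $S\widehat W$ in the recovery problem, and using $\lambda'\ge\lambda$, we get

$$\|W^*\|_F^2\le\frac2\lambda\mathcal L(V,S\widehat W)+9\|\widehat W\|_F^2\le\frac{18J}\lambda.$$

We also have $\|\widetilde W\|_F\le2\|W^*\|_F$ and $\|V_1\|_F^2\le K\epsilon\|V\|_F^2\le K\epsilon J/\lambda$. By Lemma 1 with $\eta=0$, the mean margin of $(V,\widetilde W)$ on $\mathcal D_0$ is at most

$$\gamma\,\|\widetilde W\|_F\|V_1\|_F\le K\sqrt\epsilon\,\frac{J}{\lambda C}\le\frac{K\sqrt\epsilon}\eta\log C.$$

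Applying (8) with all classes, and using $\ell(t)\ge\log C-t$ for $t\ge0$, completes the proof. ∎

### C.3 Proof of Proposition 1

Let $A$ consist of the first $N$ columns of $S_0$. Then $M=S_0^\top A$ has orthonormal columns, so (3) preserves the logits and both layer norms.

Since $\|S_0\widehat W\|_F=\|\widehat W\|_F$, problem (2) is a restriction of problem (1). By the comparison in the proof of Theorem 3(a), a rescaling of the network in Lemma 1 minimizes (1). This network can be reproduced when $m\ge2C$, so the two optimal values agree. Every minimizer of (2) thus gives a minimizer of (1), and Theorem 3(a) shows that $V_2=0$. ∎
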